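\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumerate}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator*{\ave}{ave}

\title{Optimal accuracy of nonparametric fiducial inference\\ under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without censoring, Fisher's fiducial distribution for a survival function is exact. Cui and Hannig extended it to right censored data and justified the extension to first order. We determine how much of the exactness any method can retain under random censoring. For the whole curve there is a sharp trade-off. If the fiducial variance may exceed the Kaplan--Meier variance by a fraction of order $\epsilon\geq(\log n/n)^{1/3}$, then the smallest attainable total variation distance between fiducial and sampling probabilities is $\exp\{-\Theta(n\epsilon^3)\}$. An explicit beta product distribution attains this rate, and it yields confidence bands in any norm that are conservative at every sample size. For a marginal confidence distribution at a fixed time $t$ the trade-off disappears. We construct a randomized, asymptotically efficient one whose coverage error, uniformly over all levels, is at most $\{1-\pi(t)\}^{n+o(n)}$, where $\pi(t)$ is the probability of being at risk. We prove that this exponential order cannot be improved. None of the results requires smoothness of the failure or censoring distribution.
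\end{abstract}

\smallskip
\noindent\textbf{Keywords:} Generalized fiducial inference, Right censored data, Calibration, Coverage error, Minimax lower bound.

\section{Introduction}

The fiducial argument of \citet{Fisher1930} is at its most convincing when it rests on a pivot. One such case is nonparametric \citep{Fisher1939}. The values of a continuous survival function at the ordered observations have a known joint distribution, so every probability statement about them is an exact confidence statement. The sign interval for a median and the Kolmogorov--Smirnov band are two examples.

\citet{CuiHannig} carried this argument over to right censored data, using the generalized fiducial distribution (GFD) of \citet{Hannig2016}. They obtained intervals, bands and tests from a single distribution, and proved a functional Bernstein--von Mises theorem for it. That theorem says that the error of each of a class of statements tends to zero. The appeal of the fiducial approach, however, lies in finite samples. It is therefore natural to ask whether the exactness of the uncensored case was lost through the choice of construction or through censoring itself, and how much of it can be recovered without giving up efficiency.

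Earlier results are of two kinds. Edgeworth and bootstrap corrections reduce the coverage error for a survival probability to a power of $1/n$ \citep{ChenLo,StrawdermanWells}. The minimax coverage errors found by \citet{HallJing} for a mean under moment conditions are also polynomial. On the other hand, there are finite sample guarantees. The beta product procedure of \citet{Fay2013}, which is the conservative pointwise GFD interval, has guaranteed coverage under progressive type II censoring; see also \citet{Guilbaud} and the recent account of \citet{Fay2026}. \citet{Hultberg} give conservative bands when the censoring law is known. For uncensored bounded or nonnegative data, conservative and efficient inference for a mean is now available \citep{VlassisThomas,Ming,ZhuDuchi}. Such guarantees bound the coverage on one side and do not say how close to nominal it can be.

In this paper, we find the optimal accuracy in two senses. The first is the one enjoyed by Fisher's distribution, in which all statements about the curve are correct, including those chosen after seeing the fiducial law. Let $\Delta$ be the largest error of any such statement, and let $\epsilon$ be the loss of efficiency. We show that the best possible relation between them is
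\begin{equation}\label{eq:law}
\log(1/\Delta)\asymp n\epsilon^3,\qquad (\log n/n)^{1/3}\leq\epsilon\leq\epsilon_0 .
\end{equation}
Thus an asymptotically efficient fiducial distribution can be correct in total variation up to $\exp(-a_n)$, for any given sequence $a_n=o(n)$. Conversely, even the accuracy $n^{-5}$ costs a variance inflation of order $(\log n/n)^{1/3}$. This cost is incurred as soon as there is any censoring inside the range of interest, even if the censoring distribution is known.

The second sense is the usual unconditional one for a confidence distribution \citep{SchwederHjort} at a fixed time. Here we show that the minimax coverage error of efficient procedures is $\exp\{-\Theta(n)\}$. The construction rests on an identity, exact in finite samples, between the GFD and the sampling distribution. To our knowledge, neither exponential coverage accuracy of an efficient procedure nor a quantitative lower bound on coverage error has been published for this model.

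We borrow several ideas. Spending a pilot sample to gain an exact pivot goes back to \citet{Stein}. Our pivot is that of progressive type II censoring, reached through the random time change of \citet{AalenHoem}. Building similar tests from signed kernels is in the tradition of \citet{Wijsman} and \citet{Linnik}. Using the information inequality as a differential inequality is due to \citet{HodgesLehmann}, and using Ramsey's theorem to obtain order invariance to \citet{Moran}, among others.

\section{Methodology}

\subsection{Calibration of a fiducial distribution explained}\label{s:cal}

Throughout, the failure times $X_i\in(0,\infty)$ have a continuous distribution function $F_0$, the censoring times $Z_i\in(0,\infty]$ have an arbitrary distribution $R_0$, and all are independent. We observe $Y_i=X_i\wedge Z_i$ and $\delta_i=I\{X_i\leq Z_i\}$ $(i=1,\ldots,n)$. Put $S_0=1-F_0$, $\Lambda_0=-\log S_0$ and
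\[
\bar N(s)=\sum_i I\{Y_i\leq s\}\delta_i,\qquad \bar K(s)=\sum_i I\{Y_i\geq s\},\qquad \pi(s)=\pr(Y_1\geq s).
\]
The Nelson--Aalen estimator $\tilde\Lambda(t)=\int_0^t d\bar N/\bar K$ has asymptotic variance $\gamma(t)/n$, where $\gamma(t)=\int_0^t d\Lambda_0/\pi$. It is equivalent to minus the logarithm of the Kaplan--Meier estimator, and is efficient \citep{Wellner}. We often measure time by cumulative hazard, and write
\[
\varpi(x)=\pr\{\Lambda_0(Y_1)\geq x\},\qquad g(x)=\int_0^x\frac{dy}{\varpi(y)},\qquad\text{so that } g\{\Lambda_0(t)\}=\gamma(t).
\]

A \emph{fiducial report} is a pair $(T,Q)$ computed from the data and, possibly, independent random numbers. Here $Q$ is a probability law on $\mathbb R^m$, with $m$ allowed to depend on the data, and $T=(T_1,\ldots,T_m)\in[0,\infty]^m$ is a vector of times. The report asserts that $\Lambda_0(T)=\{\Lambda_0(T_1),\ldots,\Lambda_0(T_m)\}$ has law $Q$. We write $\Gamma^*$ for a draw from $Q$, and $E^*$ and $\var^*$ for moments under $Q$.

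In the upper fiducial bound $S^U$ of \citet{CuiHannig}, the $T_j$ are the ordered failure times $s_j$, and
\begin{equation}\label{eq:CH}
\Gamma_j^*=-\log S^U(s_j)=\sum_{i\leq j}\xi_i^*/\bar K(s_i),
\end{equation}
with independent standard exponential $\xi_i^*$. This is their product of beta variables on the logarithmic scale.

To use a report, one looks at $Q$, selects a set $A(Q)$, and states that $\Lambda_0(T)\in A(Q)$ with probability $Q\{A(Q)\}$. The \emph{calibration error} is
\begin{equation}\label{eq:Delta}
\Delta_n(F_0,R_0)=\sup_A\big|\,\pr\{\Lambda_0(T)\in A(Q)\}-E\,[Q\{A(Q)\}]\,\big|,
\end{equation}
the supremum being over all measurable selection rules. It equals the total variation distance between the laws of $\{Q,\Lambda_0(T)\}$ and $(Q,\Gamma^*)$. Thus $\Delta_n=0$ means that $Q$ is the conditional law of $\Lambda_0(T)$ given $Q$. This is a form of the requirement that there be no recognizable subsets \citep{Fisher1956,Buehler}. In forecasting it is called auto-calibration \citep{GneitingResin}.

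Without censoring, \eqref{eq:CH} has $\Delta_n=0$. With censoring it can be far from calibrated. Let $X_i$ and $Z_i$ both be standard exponential. Then the censoring pattern, and hence $Q$, is independent of the ordered $Y_i$. About $n/4$ indices $j$ satisfy $\bar K(s_j)=\bar K(s_{j-1})-1$, and they can be read off from $Q$. For these indices the variables $\bar K(s_j)\{\Lambda_0(s_j)-\Lambda_0(s_{j-1})\}$ are, given $Q$, independent exponentials with mean $1/2$, whereas $Q$ assigns them mean $1$. Hence $\Delta_n\to1$. The effect is also visible at a single coordinate: for $j=\lfloor n/4\rfloor$, the variance of $\Lambda_0(s_j)$ given $Q$ is asymptotically half of its fiducial variance.

Calibration is of interest only together with precision. We call a report \emph{$\epsilon$-efficient at level $a$} under $(F_0,R_0)$ if the following event has probability at least $1/2$:
\begin{equation}\label{eq:B}
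B=\big\{\text{for some } j,\quad |E^*\Gamma_j^*-a|\leq\epsilon\ \text{ and }\ n\,\var^*(\Gamma_j^*)\leq g(a)+\epsilon\big\}.
\end{equation}

\subsection{A thinned fiducial distribution}\label{s:thin}

Formula \eqref{eq:CH} would be exact if the sizes of the risk sets were fixed in advance and changed only at failures. We enforce this by ignoring a few of the subjects at risk. A pilot sample tells us how many we can count on.

Fix $a>0$, so that the curve is wanted down to the survival level $e^{-a}$, and fix $\epsilon\in(0,1/2)$. The first $n_0=\lceil\epsilon n\rceil$ subjects form the pilot sample, and the other $n_1=n-n_0$ form the main sample. Let $\Lambda^\circ$ be the Nelson--Aalen estimator of the pilot sample, and let
\[
\varpi^\circ(x)=n_0^{-1}\sum_{i\leq n_0}I\{\Lambda^\circ(Y_i)\geq x\}.
\]
Starting from $x_0=0$, define
\begin{equation}\label{eq:schedule}
k_j=\max\big[1,\ \lfloor n_1\{\varpi^\circ(x_{j-1}+3\epsilon)-2\epsilon\}\rfloor\big],\qquad x_j=x_{j-1}+1/k_j,
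\end{equation}
and let $m$ be the first index with $x_m\geq a+2\epsilon$.

Now run through the main sample in time, starting from $T_0=0$. At each time $s>T_{j-1}$, \emph{follow} the $k_j$ main subjects with the smallest labels among those with $Y_i\geq s$. A followed subject who is censored is thus replaced at once. Let $T_j$ be the first time at which a followed subject fails, and put $N(s)=\#\{j\geq1:T_j\leq s\}$. The procedure ends at
\[
\tau=\inf\big\{s\geq0: N(s)=m,\ \text{or fewer than $k_{N(s)+1}$ main subjects have $Y_i>s$}\big\}.
\]
Put $J=N(\tau)$, and $T_j=\infty$ for $J<j\leq m$. The \emph{thinned fiducial distribution} $Q$ is the law of
\begin{equation}\label{eq:thin}
\Gamma_j^*=\sum_{i\leq j}\xi_i^*/k_i\qquad(j=1,\ldots,m).
\end{equation}
It depends only on the pilot sample, and $E^*\Gamma_j^*=x_j$. The corresponding survival curve $\exp\{-\Gamma^*_{N(s)}\}$ is again a product of independent beta variables.

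\subsection{Inference based on the thinned distribution}\label{s:inf}

Choose any set $A(Q)$ of fiducial probability $1-\alpha$. For example, take all vectors $(u_j)$ such that $(e^{-u_j})$ is within a suitable distance of its coordinatewise fiducial median, in any norm, with any weights depending on $Q$. The associated confidence set is
\begin{equation}\label{eq:set}
\big\{\Lambda:\ \{\Lambda(T_1),\ldots,\Lambda(T_J)\}\text{ is an initial segment of some vector in }A(Q)\big\}.
\end{equation}
Monotonicity of $\Lambda$ fills in a band between the times $T_j$. For independent samples we use the product of the fiducial laws, whose calibration error is at most the sum of the individual errors.

\subsection{A confidence distribution at a fixed time}\label{s:fixed}

Fix $t>0$ with $\theta_0=\Lambda_0(t)<\infty$. From \eqref{eq:CH}, $E^*\{S^U(t)^z\}=\prod_{s_j\leq t}\{1+z/\bar K(s_j)\}^{-1}$. The reciprocal of this product is the random factor in the exponential martingale of $\bar N$. Lemma~\ref{l:mart} in the Appendix therefore gives, with $Y_{(n)}=\max_iY_i$,
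\begin{equation}\label{eq:dual}
E\left[\frac{S_0(t\wedge Y_{(n)})^z}{E^*\{S^U(t)^z\}}\right]=1\qquad(\mathrm{Re}\,z\geq0).
\end{equation}
For imaginary $z$, this says that deconvolving a fixed error law by the GFD produces a randomized estimator which has that same error law in repeated sampling. The difficulty is that the deconvolution kernel may take negative values. We choose the error law from a small subsample and then average over all subsamples, which restores positivity.

For $\eta\in(0,1/2)$, consider the probability density and characteristic function
\begin{equation}\label{eq:f}
f(y)\propto\frac{\cosh 1-\cos(y/\eta)}{\eta^2+y^2},\qquad \hat f(u)=\int e^{\mathrm iuy}f(y)\,dy=\frac{\sinh\{(1-\eta|u|)_+\}}{\sinh1}.
\end{equation}
The second formula follows from the characteristic function of the Cauchy law. Let $f_v$ be the convolution of $f$ with the centred normal law of variance $v\geq0$, and let $z(v,\alpha)$ be its $\alpha$-quantile.

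Let $\mathcal I$ be a set of $l=\lceil n^{1/3}\rceil$ subjects. Write $\bar N_{\mathcal I},\bar K_{\mathcal I}$ for their counting and at-risk processes, and $\bar K_{-\mathcal I}=\bar K-\bar K_{\mathcal I}$. For each failure time $s_j\leq t$ of a subject outside $\mathcal I$ with $\bar K_{-\mathcal I}(s_j)\geq\eta n$, put $d_j=n^{1/2}/\bar K_{-\mathcal I}(s_j)$. Define
\[
v_{\mathcal I}=\int_0^t\frac{d\bar N_{\mathcal I}/l}{\max(\bar K_{\mathcal I}/l,\eta)^2},\qquad
D_{\mathcal I}=\sum_jd_j,\qquad
\psi_{\mathcal I}(u)=e^{-v_{\mathcal I}u^2/2}\prod_j(1+\mathrm iud_j)e^{-\mathrm iud_j}.
\]
Let $q_{\mathcal I}$ be the real function with Fourier transform $\hat f\psi_{\mathcal I}$. Averaging over all sets $\mathcal I$ of size $l$, put
\begin{equation}\label{eq:H}
H(\theta,\alpha)=\ave_{\mathcal I}\int_{-\infty}^{\,n^{1/2}\theta-D_{\mathcal I}-z(v_{\mathcal I},\alpha)}q_{\mathcal I}(y)\,dy .
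\end{equation}
Finally, draw one independent uniform variable $V$ on $(0,1)$. If $\bar K(t)\geq2\eta n$, define $\Pi_n(\theta)$ as the solution $\alpha$ of $H(\theta,\alpha)=V$. Otherwise let $\Pi_n$ be the fiducial distribution function of $-\log S^U(t)$. Quantiles of $\Pi_n$ serve as confidence limits for $\Lambda_0(t)$, and hence for $S_0(t)$.

\section{Theoretical results}

We begin with the thinned distribution. The first result needs no condition beyond the model of Section~\ref{s:cal}. All proofs are in the Appendix.

\begin{theorem}\label{t:pivot}
On an extension of the probability space there is a vector $\Gamma$ whose law given the pilot sample is exactly \eqref{eq:thin}, and which satisfies $\Gamma_j=\Lambda_0(T_j)$ for all $j\leq J$. Consequently $\Delta_n(F_0,R_0)\leq\pr(J<m)$, and the coverage of \eqref{eq:set} lies between $1-\alpha$ and $1-\alpha+\pr(J<m)$.
\end{theorem}

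To bound $\pr(J<m)$ we need follow-up to extend beyond the range of interest.

\begin{assumption}\label{a:follow}
$\varpi(b)\geq\kappa$, where $b>a$ and $0<\kappa<e^{-b}$ are constants.
\end{assumption}

The construction does not use the values of $b$ and $\kappa$.

\begin{theorem}\label{t:upper}
There are positive constants $c,C,\epsilon_0$, depending only on $a,b,\kappa$, such that the following holds under Assumption~\ref{a:follow} whenever $n^{-1/3}\leq\epsilon\leq\epsilon_0$.
\begin{enumerate}[(i)]
\item Outside an event of probability at most $C\exp(-cn\epsilon^3)$, we have $J=m$ and
\[
x_j-x_{j-1}\leq C/n,\qquad g(x_j)\leq n\,\var^*(\Gamma_j^*)\leq g(x_j)+C\epsilon\qquad(j=1,\ldots,m).
\]
In particular, $\Delta_n(F_0,R_0)\leq C\exp(-cn\epsilon^3)$.
\item Let $\epsilon\to0$, $n\epsilon^3\to\infty$ and $\Lambda_0(t)\leq a$. Then $\sup_{s\leq t}|x_{N(s)}-\tilde\Lambda(s)|=O_p\{(\epsilon/n)^{1/2}\}$. Moreover, the fiducial law of $n^{1/2}\{\Gamma^*_{N(\cdot)}-\tilde\Lambda(\cdot)\}$ converges weakly on $D[0,t]$, in probability, to that of $W\{\gamma(\cdot)\}$, where $W$ is Brownian motion.
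\end{enumerate}
\end{theorem}

\begin{remark}
By part (ii) and the delta method, the thinned distribution has the same centre to first order, and the same Gaussian limit, as the GFD of \citet{CuiHannig}. They raise the choice of norm for their bands as an open problem. Part (i) shows that, after thinning, one bound on the coverage error serves for all norms.
\end{remark}

Our main lower bound shows that the exponent $n\epsilon^3$ is not an artefact of sample splitting. Since there is no cost without censoring, some censoring must be assumed.

\begin{assumption}\label{a:cens}
$\pr\{0<\Lambda_0(Z_1)<a\}>0$.
\end{assumption}

\begin{theorem}\label{t:lower}
Let $(F_0,R_0)$ satisfy Assumptions~\ref{a:follow} and~\ref{a:cens}. There are positive constants $C,\epsilon_0$, depending only on $F_0,R_0,a,b,\kappa$, with the following property. If $n^{-1/3}\leq\epsilon\leq\epsilon_0$ and a fiducial report is $\epsilon$-efficient at level $a$ under $(F_0,R_0)$, then
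\[
\Delta_n(F,R_0)\geq n^{-4}\exp(-Cn\epsilon^3)
\]
for some continuous $F$ whose cumulative hazard satisfies $|d\Lambda/d\Lambda_0-1|\leq C\epsilon$.
\end{theorem}

\begin{remark}
Efficiency is required at only one level and under only one distribution, and the report may use knowledge of $R_0$. Informally, the cube arises as follows. Under censoring, the efficient variance at a given survival level depends on the unknown hazard. A nearly efficient $Q$ therefore locates the hazard to within order $\epsilon$. But $Q$ is conditioned upon, so it can carry only a fraction $\epsilon$ of the information in the sample. With $n\epsilon$ observations, an error of size $\epsilon$ has probability about $\exp(-n\epsilon\cdot\epsilon^2)$.
\end{remark}

\begin{corollary}\label{c:law}
Let $\mathcal M$ be the set of pairs satisfying Assumption~\ref{a:follow}. Let $\Delta_n^{\rm opt}(\epsilon)$ be the infimum of $\sup_{\mathcal M}\Delta_n$ over all reports that are $\epsilon$-efficient at level $a$ under every pair in $\mathcal M$. There are positive constants $c,C,\epsilon_0$ such that, for all large $n$ and $(\log n/n)^{1/3}\leq\epsilon\leq\epsilon_0$,
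\[
\exp(-Cn\epsilon^3)\leq\Delta_n^{\rm opt}(\epsilon)\leq\exp(-cn\epsilon^3).
\]
\end{corollary}

We turn to unconditional coverage at a fixed time. An exact confidence distribution would make $\Pi_n\{\Lambda_0(t)\}$ uniform. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:fixed}
There is a numerical sequence $\eta_n\to0$ such that the construction of Section~\ref{s:fixed} with $\eta=\eta_n$ has the following properties. For all $n$ exceeding an absolute constant, $\Pi_n$ is a distribution function, and for every $(F_0,R_0)$ with $\pi(t)>0$,
\begin{equation}\label{eq:fixederr}
\sup_{0<\alpha<1}\big|\pr[\Pi_n\{\Lambda_0(t)\}\leq\alpha]-\alpha\big|\leq n\binom n{r_n}\{1-\pi(t)\}^{n-r_n},\qquad r_n=\lfloor2\eta_nn\rfloor=o(n).
\end{equation}
If also $\Lambda_0(t)>0$, then
\begin{equation}\label{eq:fixedeff}
\sup_\theta\Big|\Pi_n(\theta)-\Phi\big[\{n/\gamma(t)\}^{1/2}\{\theta-\tilde\Lambda(t)\}\big]\Big|\to0\quad\text{in probability}.
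\end{equation}
\end{theorem}

Up to a factor $e^{o(n)}$, the bound \eqref{eq:fixederr} is the probability that nobody is at risk at time $t$. The next theorem shows that an exponentially small error must remain, whatever the procedure.

\begin{theorem}\label{t:floor}
Let $\theta>0$ and $0<\kappa<e^{-\theta}$. Let $\mathcal N$ be the set of pairs $(F,R)$ with $\Lambda(t)=\theta$ and $\pi(t)\geq\kappa$. For every $n$, every $\alpha\in(0,1)$ and every test $\phi$ with values in $[0,1]$,
\[
\sup_{(F,R)}|E_{F,R}\,\phi-\alpha|\leq\left\{\frac{64(1+e^\theta)}{(1-\kappa e^\theta)(1-e^{-\theta})}\right\}^n\sup_{(F,R)\in\mathcal N}|E_{F,R}\,\phi-\alpha|,
\]
where the supremum on the left is over all continuous $F$ and all $R$.
\end{theorem}

In particular, a confidence set for $S_0(t)$ with exactly nominal coverage would contain false values as often as the true one.

\begin{corollary}\label{c:fixed}
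Fix $\kappa\in(0,1)$, and measure the error of a randomized confidence distribution by the supremum of the left-hand side of \eqref{eq:fixederr} over all pairs with $\pi(t)\geq\kappa$. Among sequences satisfying \eqref{eq:fixedeff}, an error of at most $(1-\kappa)^{n+o(n)}$ is attainable, and every sequence has error at least $e^{-Cn}$ for all large $n$, where $C$ depends only on $\kappa$.
\end{corollary}

\section{Discussion}

Random censoring makes the exactness of Fisher's nonparametric argument unattainable for efficient procedures, but only by an exponentially small amount. What it costs to come that close depends on what is asked. Marginal coverage at a fixed time can have an exponent linear in $n$ with no first-order loss. A fiducial law that remains correct conditionally on itself obeys \eqref{eq:law}.

Our aim has been to find these limits, and we make no numerical claims. The thinned distribution is simple to compute, but it depends on the labelling of the subjects, and in small samples it discards an appreciable part of the data. The fixed-time construction is randomized and computationally heavy, and our proof lets $\eta_n$ tend to zero slowly. The results do not argue against using the unthinned GFD for the unconditional statements for which it was designed.

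Three questions remain open.
\begin{enumerate}
\item What is the sharp constant in \eqref{eq:law}? The proof of Theorem~\ref{t:lower} suggests that it is governed by the coefficient $\beta$ in \eqref{eq:drift}.
\item Does Theorem~\ref{t:fixed} extend to functionals that are nonlinear in $\Lambda$, such as the restricted mean?
\item How fast can the convergence in \eqref{eq:fixedeff} be while the coverage error stays exponentially small?
\end{enumerate}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Proofs}

The letters $c$ and $C$ denote positive constants whose values may change from line to line. When a subsample is set aside, we use the filtration in which its data and all censoring times are known at time zero, and the other failures are revealed as they occur. For each remaining subject, $I\{Y_i\leq s\}\delta_i$ then has compensator $\int_0^sI\{Y_i\geq u\}d\Lambda_0(u)$, and no two of these processes jump together. We use the standard calculus of such processes \citep[Chapter II]{ABGK}, including the following case of the Dol\'eans exponential formula.

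\begin{lemma}\label{l:mart}
Let $N$ be a counting process with at most $n$ jumps and a continuous compensator $A$. Let $h$ be bounded, predictable and complex valued, with $\mathrm{Re}\,h\geq0$. Then
\[
E\Big[\prod_{s:\,N(s)>N(s-)}\{1+h(s)\}\,\exp\Big(-\int_0^\infty h\,dA\Big)\ \Big|\ \mathcal F_0\Big]=1 .
\]
\end{lemma}

\begin{proof}
Let $L(s)$ be the same expression with time restricted to $[0,s]$. Then $dL(s)=L(s-)h(s)\,d(N-A)(s)$, so $L$ is a local martingale. It is bounded by $(1+\sup|h|)^n$, and so it is a uniformly integrable martingale.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pivot}]
The indicator that a given subject is followed is left continuous and adapted. Hence $N$ has compensator $\int_0^{s\wedge\tau}k_{N(u-)+1}\,d\Lambda_0(u)$. Take standard exponentials $\xi_j'$, independent of each other and of the data, and set
\[
\xi_j=k_j\{\Lambda_0(T_j\wedge\tau)-\Lambda_0(T_{j-1}\wedge\tau)\}+I\{j>J\}\xi_j',\qquad \Gamma_j=\sum_{i\leq j}\xi_i/k_i .
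\]
Then $\Gamma_j=\Lambda_0(T_j)$ for $j\leq J$.

Condition on the pilot sample and fix $z_1,\ldots,z_m\geq0$. Since $E\{(1+z_j)e^{-z_j\xi_j'}\}=1$, the expectation of $\prod_{j\leq m}(1+z_j)e^{-z_j\xi_j}$ given the data is the expression in Lemma~\ref{l:mart} with $h(s)=z_{N(s-)+1}I\{s\leq\tau\}$. Thus $E\exp(-\sum_j z_j\xi_j)=\prod_j(1+z_j)^{-1}$, and the $\xi_j$ are independent standard exponentials given the pilot sample.

It follows that $(Q,\Gamma)$ has the law of $(Q,\Gamma^*)$, and it equals $\{Q,\Lambda_0(T)\}$ when $J=m$. This bounds $\Delta_n$. The event $\Gamma\in A(Q)$ has probability $1-\alpha$. It implies that \eqref{eq:set} contains $\Lambda_0$, and the converse holds when $J=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Take $\epsilon_0$ so small that $a+7\epsilon\leq b$, $12\epsilon\leq\kappa$ and $2/(n\kappa)\leq\epsilon$. The last is possible because $n\geq\epsilon^{-3}$. Let $t_b=\inf\{s:\Lambda_0(s)\geq b\}$, so that $\pi(t_b)=\varpi(b)$.

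\emph{Step 1: the schedule.} By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, outside an event of probability $4\exp(-2n\epsilon^3)$, the proportion of subjects with $\Lambda_0(Y_i)\geq x$ is within $\epsilon$ of $\varpi(x)$ for every $x$, in both the pilot and the main sample. In particular, the pilot risk set has at least $n_0\kappa/2$ members on $[0,t_b]$.

Stop $\Lambda^\circ-\Lambda_0$ at $t_b$, or earlier if the pilot risk set falls below $n_0\kappa/2$. This gives a martingale with jumps at most $d=2/(n_0\kappa)$ and predictable variation at most $bd$. Bernstein's inequality for martingales \citep[Lemma 2.1]{vandeGeer} bounds the probability that its absolute value ever exceeds $\epsilon$ by $2\exp[-\epsilon^2/\{2d(b+\epsilon)\}]$. Thus, outside a further event of probability $2\exp(-cn\epsilon^3)$, we have $|\Lambda^\circ-\Lambda_0|\leq\epsilon$ on $[0,t_b]$.

For $\epsilon\leq x\leq b-\epsilon$, it follows that $\Lambda_0(Y_i)\geq x+\epsilon$ implies $\Lambda^\circ(Y_i)\geq x$, which in turn implies $\Lambda_0(Y_i)\geq x-\epsilon$. Hence $\varpi(x+\epsilon)-\epsilon\leq\varpi^\circ(x)\leq\varpi(x-\epsilon)+\epsilon$. Substituting in \eqref{eq:schedule} and using $n_1\geq n(1-2\epsilon)$ gives
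\begin{equation}\label{eq:kbounds}
n\kappa/2\leq n\{\varpi(x_{j-1}+4\epsilon)-6\epsilon\}\leq k_j\leq n_1\{\varpi(x_{j-1}+2\epsilon)-\epsilon\}\qquad(j\leq m).
\end{equation}
So $x_j-x_{j-1}\leq2/(n\kappa)\leq\epsilon$, $x_m\leq a+3\epsilon$ and $m\leq nb$. For $x_{j-1}<y\leq x_j$, \eqref{eq:kbounds} yields
\[
1/\varpi(y)\leq n/k_j\leq1/\varpi(y+4\epsilon)+C\epsilon .
\]
Now $n\,\var^*(\Gamma_j^*)=\sum_{i\leq j}(x_i-x_{i-1})n/k_i$, and $g$ is Lipschitz on $[0,b]$ with constant $1/\kappa$. Integrating the last display proves the variance bounds.

\emph{Step 2: the schedule is completed.} Given a pilot sample satisfying \eqref{eq:kbounds}, the $\Gamma_j-x_j$ are partial sums of at most $nb$ independent centred exponentials with scales at most $2/(n\kappa)$. Doob's inequality applied to their exponential moments gives
\begin{equation}\label{eq:gam}
\max_{j\leq m}|\Gamma_j-x_j|\leq\epsilon
\end{equation}
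outside an event of probability $2\exp(-cn\epsilon^2)$. Let $\mathcal G$ be the event that none of the exceptional events so far occurs.

Suppose that $J<m$ on $\mathcal G$. By the construction of $\Gamma$, we have $\Lambda_0(\tau)<\Gamma_{J+1}\leq x_J+2\epsilon$. Every main subject with $\Lambda_0(Y_i)\geq x_J+2\epsilon$ therefore has $Y_i>\tau$. There are at least $n_1\{\varpi(x_J+2\epsilon)-\epsilon\}\geq k_{J+1}$ such subjects, contradicting the definition of $\tau$. This proves (i).

\emph{Step 3: first-order behaviour.} On $\mathcal G$ we have $\Lambda_0(T_m)\geq a+\epsilon$, so $\tau>t$. By \eqref{eq:gam},
\begin{equation}\label{eq:clock}
|x_{N(s)}-\Lambda_0(s)|\leq2\epsilon,\qquad x_{N(s-)}\leq\Lambda_0(s)+\epsilon\qquad(s\leq t).
\end{equation}
Let $\bar K_1$ and $\tilde\Lambda_1$ be the at-risk process and Nelson--Aalen estimator of the main sample, and write $k(s)=k_{N(s-)+1}$. The process $x_{N(s)}-\tilde\Lambda_1(s)$, stopped at $\tau$, is a martingale with predictable variation
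\[
\int\{k(1/k-1/\bar K_1)^2+(\bar K_1-k)/\bar K_1^2\}\,d\Lambda_0=\int(1/k-1/\bar K_1)\,d\Lambda_0 .
\]
On $\mathcal G$, by \eqref{eq:kbounds} and \eqref{eq:clock}, its value at $t$ is at most
\[
n^{-1}\int_0^a\{1/\varpi(y+5\epsilon)-1/\varpi(y)+C\epsilon\}\,dy\leq C\epsilon/n .
\]
Likewise, in the usual filtration of the full sample, $\tilde\Lambda_1-\tilde\Lambda$ is a martingale until the main risk set is empty. On $\mathcal G$ its predictable variation is $\int_0^t(1/\bar K_1-1/\bar K)d\Lambda_0\leq Cn_0/n^2\leq C\epsilon/n$. Lenglart's inequality gives the first assertion of (ii).

Given data in $\mathcal G$, the process $n^{1/2}\{\Gamma^*_{N(s)}-x_{N(s)}\}$ has independent centred increments whose fourth moments sum to $O(1/n)$. By (i) and \eqref{eq:clock}, its variance is $\gamma(s)+O(\epsilon)$ uniformly in $s\leq t$. The invariance principle for triangular arrays \citep{Prokhorov} gives the limit $W\{\gamma(\cdot)\}$. The first assertion allows us to centre at $\tilde\Lambda$.
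\end{proof}

For Theorem~\ref{t:lower} we move through the model in small steps, each in the direction that is least favourable at the current point. We first describe one step. The censoring distribution stays equal to $R_0$.

Let $r(y)=\pr\{\Lambda_0(Z_1)\geq y\}$, and define a finite measure $\nu$ on $[0,b)$ by $\nu[0,y)=1/r(y)-1$ for $y\leq b$. Consider a cumulative hazard $\Lambda=\lambda\circ\Lambda_0$, where $\lambda$ is an increasing homeomorphism of $[0,\infty)$ with $\|\lambda-\id\|_\infty\leq b-a$. For $x\leq a$, the analogues of $\varpi$ and $g$ under this model are
\begin{equation}\label{eq:glam}
\varpi_\lambda(x)=e^{-x}r\{\lambda^{-1}(x)\}\geq\kappa,\qquad g_\lambda(x)=e^x-1+\int\{e^x-e^{\lambda(y)}\}_+\,\nu(dy),
\end{equation}
where the second formula follows from Fubini's theorem. For $|h|\leq2\epsilon\leq\kappa/2$, put
\begin{equation}\label{eq:step}
\lambda_h=\lambda-h\,g_\lambda(\lambda\wedge a),\qquad\Lambda_h=\lambda_h\circ\Lambda_0 .
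\end{equation}
Here the subscript $h$ refers to a perturbation of the current model $\Lambda$. The hazard ratio is $d\Lambda_h/d\Lambda=1-hw$, where $w=I\{\Lambda\leq a\}/\varpi_\lambda(\Lambda)\leq1/\kappa$. Fix a report, let $B$ be the event \eqref{eq:B}, defined with the original function $g$, and let $p(h)$ be its probability under $\lambda_h$.

\begin{lemma}\label{l:step}
Let $n^{-1/3}\leq\epsilon\leq\kappa/4$ and $0<\Delta\leq1$. Suppose that the calibration error is at most $\Delta$ under $\lambda_h$ for all $|h|\leq2\epsilon$. Then, at every $|h|\leq\epsilon$ for which $p(h)\geq\max\{\exp(-n\epsilon^2),\,n^2\Delta^{1/2}\}$,
\[
(\log p)''(h)\geq n\{g_\lambda(a)-g(a)-C_1\epsilon\},
\]
where $C_1$ depends only on $a$ and $\kappa$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $a$ and $\kappa$. Put $G=g_\lambda(a)$ and $v=g(a)+\epsilon$. The log-likelihood ratio of $\lambda_h$ to $\lambda$ is
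\[
\ell(h)=\sum_i\big[\delta_i\log\{1-hw(Y_i)\}+h\,g_\lambda\{\Lambda(Y_i)\wedge a\}\big].
\]
Auxiliary randomization does not change it. Its first two derivatives, denoted by dots, are bounded by $Cn$. Differentiating under the integral sign gives
\begin{equation}\label{eq:logp}
(\log p)''(h)=\var_h(\dot\ell\mid B)+E_h(\ddot\ell\mid B).
\end{equation}

The variable $-\ddot\ell$ is a sum of $n$ independent bounded terms $\delta_iw(Y_i)^2/\{1-hw(Y_i)\}^2$. Each has mean $G$ when $h=0$, and hence mean $G+O(\epsilon)$ under $\lambda_h$. Put $U=-\ddot\ell+E_h\ddot\ell$. By Jensen's inequality and Hoeffding's lemma,
\[
\epsilon E_h(U\mid B)\leq\log\{E_h(e^{\epsilon U})/p(h)\}\leq Cn\epsilon^2 .
\]
Therefore
\begin{equation}\label{eq:hess}
E_h(\ddot\ell\mid B)\geq-n(G+C\epsilon).
\end{equation}

On $B$, let $j$ be the first index satisfying \eqref{eq:B}, and define
\[
\mu=E^*\Gamma_j^*,\qquad e_h=\Lambda_h(T_j)-\mu,\qquad D_h=\tanh e_h-E^*\tanh(\Gamma_j^*-\mu),
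\]
with $\tanh\infty=1$. The event $B$ and the quantities $j$ and $\mu$ are functions of $Q$. Also, $\tanh$ is bounded by one and has Lipschitz constant one. The calibration bound therefore gives, for $|h|\leq2\epsilon$,
\begin{equation}\label{eq:three}
\begin{gathered}
|E_h(D_hI_B)|\leq4\Delta,\qquad E_h(D_h^2I_B)\leq p(h)v/n+4\Delta,\\
E_h\{(|e_h|\wedge1)I_B\}\leq p(h)(v/n)^{1/2}+\Delta .
\end{gathered}
\end{equation}
Let $\zeta(h)=E_h(D_hI_B)$. Since $D_h$ and its first two derivatives are bounded, $|\zeta''|\leq Cn^2$. Taylor's formula with increment $\Delta^{1/2}/n\leq\epsilon$, together with $|\zeta|\leq4\Delta$, shows that $|\zeta'(h)|\leq Cn\Delta^{1/2}$ for $|h|\leq\epsilon$.

On the other hand, $\zeta'(h)=E_h(D_h\dot\ell I_B)+E_h(\dot D_hI_B)$, where
\[
\dot D_h=-g_\lambda\{\Lambda(T_j)\wedge a\}\,(1-\tanh^2e_h).
\]
On $B$ we have $|\Lambda(T_j)-a|\leq|e_h|+C\epsilon$, so $|\dot D_h+G|\leq C\{\epsilon+(|e_h|\wedge1)\}$. Using \eqref{eq:three}, $p(h)\geq n^2\Delta^{1/2}$ and $n^{-1/2}\leq\epsilon$, we obtain
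\[
E_h(D_h\dot\ell\mid B)=G+O(\epsilon),\qquad |E_h(D_h\mid B)\,E_h(\dot\ell\mid B)|\leq Cn\Delta/p(h)\leq C\epsilon .
\]
Since $\var_h(\dot\ell-nD_h\mid B)\geq0$,
\[
\var_h(\dot\ell\mid B)\geq2n\,\cov_h(D_h,\dot\ell\mid B)-n^2E_h(D_h^2\mid B)\geq n(2G-v-C\epsilon).
\]
Combining this with \eqref{eq:logp} and \eqref{eq:hess} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{Step 1: a tree of models.} Let $M$ be an integer, to be chosen in Step 3 independently of $n$ and $\epsilon$. The constant $\epsilon_0$ is chosen after $M$. Given signs $\sigma_1,\ldots,\sigma_M$, set $\lambda^{(0)}=\id$, and obtain $\lambda^{(i+1)}$ from $\lambda^{(i)}$ by \eqref{eq:step} with $h=\sigma_{i+1}\epsilon$. Put $\Sigma_i=\sigma_1+\cdots+\sigma_i$.

Each step changes $\lambda$ by at most $a\epsilon/\kappa$. For small $\epsilon_0$, all these models therefore satisfy $\|\lambda-\id\|_\infty\leq b-a$. They and their perturbations \eqref{eq:step} have hazard ratios within $CM\epsilon$ of one, relative to $F_0$.

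By \eqref{eq:glam}, $|g_\lambda\{\lambda(y)\wedge a\}-g(y\wedge a)|\leq C\|\lambda-\id\|_\infty$. Summing over the steps gives, uniformly in $y$,
\[
\lambda^{(i)}(y)=y-\epsilon\Sigma_i\,g(y\wedge a)+O(M^2\epsilon^2).
\]
In \eqref{eq:glam}, restrict the integral to $[0,a)$ and drop the positive part. This gives
\begin{equation}\label{eq:drift}
\begin{gathered}
g_{\lambda^{(i)}}(a)-g(a)\geq\int_{[0,a)}\{e^y-e^{\lambda^{(i)}(y)}\}\,\nu(dy)=\beta\epsilon\Sigma_i+O(M^2\epsilon^2),\\
\beta=\int_{[0,a)}e^yg(y)\,\nu(dy).
\end{gathered}
\end{equation}
Assumption~\ref{a:cens} says that $\nu(0,a)>0$, so $\beta>0$. Decrease $\epsilon_0$ so that the remainder in \eqref{eq:drift} is at most $\epsilon$ in absolute value.

Let $L(\lambda)\leq0$ be the logarithm of the probability of $B$ under $\lambda$. It is finite because the models are mutually absolutely continuous. With $C_2=C_1+1$, we have
\begin{equation}\label{eq:Lpp}
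\frac{d^2}{dh^2}L\{\lambda^{(i)}_h\}\geq n\epsilon(\beta\Sigma_i-C_2)
\end{equation}
wherever Lemma~\ref{l:step} applies.

\emph{Step 2: the lemma applies throughout the tree.} Put $u=n\epsilon^3\geq1$ and $K=\beta M+C_2$. Define $c_0=1$, $c_{i+1}=2c_i+K$ and $C_3=c_M+1$, and require $C_3\epsilon_0\leq1$. Suppose, for a contradiction, that the calibration error is at most
\[
\Delta=n^{-4}\exp(-2C_3u)
\]
under every $\lambda^{(i)}_h$ with $i<M$ and $|h|\leq2\epsilon$. Then Lemma~\ref{l:step} applies at every $|h|\leq\epsilon$ where $L\geq-C_3u$.

We claim that $L\{\lambda^{(i)}\}\geq-c_iu$ for all signs and all $i\leq M$. For $i=0$ this follows from $\pr(B)\geq1/2$. Assume it for some $i<M$. Let $h_1$ be the largest number in $[0,\epsilon]$ such that $L\{\lambda_h^{(i)}\}\geq-C_3u$ for $|h|\leq h_1$. For such $h$, \eqref{eq:Lpp} gives
\[
L\{\lambda_h^{(i)}\}+L\{\lambda_{-h}^{(i)}\}\geq2L\{\lambda^{(i)}\}-Kn\epsilon h^2\geq-c_{i+1}u .
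\]
Both terms on the left are nonpositive, so each is at least $-c_{i+1}u>-C_3u$. By continuity, $h_1=\epsilon$. This proves the claim and shows that \eqref{eq:Lpp} holds for all $|h|\leq\epsilon$. Integrating it twice,
\begin{equation}\label{eq:sub}
\tfrac12\big[L\{\lambda_\epsilon^{(i)}\}+L\{\lambda_{-\epsilon}^{(i)}\}\big]-L\{\lambda^{(i)}\}\geq\tfrac12u(\beta\Sigma_i-C_2)\qquad(i<M).
\end{equation}

\emph{Step 3: a random walk.} Let the signs be independent and fair. Let $\iota$ be the minimum of $M$ and the first $i$ with $\Sigma_i=-1$. For $i<M$, optional stopping gives
\[
E[(\Sigma_i+1)I\{\iota>i\}]=E(\Sigma_{i\wedge\iota}+1)=1 .
\]
Hence $E\sum_{i<\iota}\Sigma_i=M-E\iota$. Summing \eqref{eq:sub} up to time $\iota$ yields
\[
0\geq E\,L\{\lambda^{(\iota)}\}\geq-u+\tfrac12u\{\beta M-(\beta+C_2)E\iota\}.
\]
By recurrence of the simple random walk, $E\iota=o(M)$. Since $\beta$ and $C_2$ do not depend on $M$, we can choose $M$ so that the expression in braces on the right is at least $3$. The last display then reads $0\geq u/2$, a contradiction.
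\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:law}]
For the upper bound, apply Theorem~\ref{t:upper}(i) with tuning constant $\epsilon/C$, where $C\geq1$ is the constant of that theorem. Use the last index $j$ with $x_j\leq a$ in \eqref{eq:B}. Since $n\epsilon^3\geq\log n$, for large $n$ the exceptional probability is below $1/2$, and the constant factor can be absorbed in the exponent.

For the lower bound, choose a pair satisfying Assumption~\ref{a:cens} with $\pr(Z_1=\infty)\geq\kappa e^b$. Then $(F,R_0)\in\mathcal M$ for every continuous $F$. Apply Theorem~\ref{t:lower} and use $n^{-4}\geq\exp(-4n\epsilon^3)$.
\end{proof}

The proof of Theorem~\ref{t:fixed} uses the following properties of the density \eqref{eq:f}. Let $\|\psi\|$ be the largest of the suprema of $|\psi|$, $|\psi'|$ and $|\psi''|$ over $[-1/\eta,1/\eta]$.

\begin{lemma}\label{l:four}
There is a constant $C$, depending only on $\eta$, such that the inverse Fourier transform of $\hat f\psi$ is bounded in absolute value by $C\|\psi\|f$ for every twice continuously differentiable $\psi$. Moreover, $\log f$ is Lipschitz, and both $z(v,\alpha)$ and $\log\partial_\alpha z(v,\alpha)$ are Lipschitz in $v\geq0$, uniformly in $\alpha$.
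\end{lemma}

\begin{proof}
The function $\hat f\psi$ is continuous and compactly supported, and its derivative has total variation at most $C\|\psi\|$. Two integrations by parts bound its inverse transform at $y$ by $C\|\psi\|/(1+y^2)$. Since $\cosh1>1$, we have $f(y)\geq c/(1+y^2)$, and the first assertion follows.

Taking $\psi(u)=-\mathrm iu$ and $\psi(u)=-u^2$ gives $|f'|,|f''|\leq Cf$, and convolution gives $|f_v'|,|f_v''|\leq Cf_v$. By the heat equation $\partial_vf_v=f_v''/2$, so $\partial_vz=-f_v'(z)/\{2f_v(z)\}$ is bounded. Finally, $\log\partial_\alpha z=-\log f_v(z)$ has derivative in $v$ equal to $-\{f_v''(z)/2+f_v'(z)\partial_vz\}/f_v(z)$, which is also bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
In Steps 1--3, $\eta$ is fixed, constants depend only on $\eta$, and $n$ exceeds a threshold depending only on $\eta$. In particular $l\leq\eta n$. Let $\mathcal E=\{\bar K(t)\geq2\eta n\}$.

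\emph{Step 1: the kernels.} For any data set there are at most $n$ numbers $d_j$, each at most $\eta^{-1}n^{-1/2}$, and $v_{\mathcal I}\leq\eta^{-2}$. Expanding the logarithm gives
\[
\log\psi_{\mathcal I}(u)=\Big(\sum_jd_j^2-v_{\mathcal I}\Big)u^2/2+O(n^{-1/2}),
\]
with the remainder measured in the norm $\|\cdot\|$. Lemma~\ref{l:four}, applied to $\psi_{\mathcal I}-1$, yields
\begin{equation}\label{eq:q}
|q_{\mathcal I}-f|\leq C\Big(\Big|\sum_jd_j^2-v_{\mathcal I}\Big|+n^{-1/2}\Big)f\leq Cf .
\end{equation}
Thus $\int|q_{\mathcal I}|\leq C$, and $\int q_{\mathcal I}=\psi_{\mathcal I}(0)=1$.

\emph{Step 2: monotonicity.} Suppose that $\mathcal E$ holds, and put $\hat v=n\int_0^td\bar N/\bar K^2$. Deleting $l$ subjects removes at most $l$ failures and changes each risk set by at most $l$. Hence
\[
D_{\mathcal I}=n^{1/2}\tilde\Lambda(t)+O(ln^{-1/2}),\qquad\sum_jd_j^2=\hat v+O(l/n).
\]
Put $e_{\mathcal I}=|v_{\mathcal I}-\hat v|+ln^{-1/2}$, which is bounded. We have
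\[
|v_{\mathcal I}-\hat v|\leq2\eta^{-3}\sup_s|\bar K_{\mathcal I}(s)/l-\bar K(s)/n|+\Big|\int_0^t(n/\bar K)^2\,d(\bar N_{\mathcal I}/l-\bar N/n)\Big| .
\]
Regard $\mathcal I$ as a simple random sample from the fixed data. The last term is the error of a sample mean of bounded numbers, so its average is $O(l^{-1/2})$. By monotonicity, the supremum is at most $1/k$ plus the sum of the errors of $2k$ sample proportions, taken on either side of the $k$-quantiles of the data. With $k=\lceil l^{1/4}\rceil$, its average is $O(l^{-1/4})$. Thus $\ave_{\mathcal I}e_{\mathcal I}\to0$ uniformly over data in $\mathcal E$.

Let $y=n^{1/2}\{\theta-\tilde\Lambda(t)\}-z(\hat v,\alpha)$, and let $y_{\mathcal I}$ be the upper limit of integration in \eqref{eq:H}. By Lemma~\ref{l:four} and \eqref{eq:q}, uniformly in $\theta$ and $\alpha$,
\[
y_{\mathcal I}=y+O(e_{\mathcal I}),\qquad
\frac{q_{\mathcal I}(y_{\mathcal I})}{f(y)}=1+O(e_{\mathcal I}),\qquad
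\frac{\partial_\alpha z(v_{\mathcal I},\alpha)}{\partial_\alpha z(\hat v,\alpha)}=1+O(e_{\mathcal I}).
\]
Averaging over $\mathcal I$, we obtain for large $n$, all $\theta$ and $\alpha$, and all data in $\mathcal E$,
\begin{equation}\label{eq:mono}
\left|\frac{\partial_\theta H}{n^{1/2}f(y)}-1\right|\leq\eta,\qquad
\left|\frac{-\partial_\alpha H}{f(y)\,\partial_\alpha z(\hat v,\alpha)}-1\right|\leq\eta .
\end{equation}
So $H$ increases strictly from $0$ to $1$ in $\theta$, and decreases strictly from $1$ to $0$ in $\alpha$. Hence $\Pi_n$ is a well-defined continuous distribution function, and $\Pi_n(\theta)\leq\alpha$ if and only if $H(\theta,\alpha)\leq V$.

\emph{Step 3: coverage.} Let $\theta_{\mathcal I}=\int_0^tI\{\bar K_{-\mathcal I}\geq\eta n\}\,d\Lambda_0$, which equals $\theta_0$ on $\mathcal E$. The function $x\mapsto q_{\mathcal I}(x+n^{1/2}\theta_{\mathcal I}-D_{\mathcal I})$ has Fourier transform
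\[
\hat f(u)\,e^{-v_{\mathcal I}u^2/2}\ \times\ \prod_j(1+\mathrm iud_j)\,\exp(-\mathrm iun^{1/2}\theta_{\mathcal I}).
\]
Apply Lemma~\ref{l:mart} to the failures outside $\mathcal I$, with
\[
h(s)=\mathrm iun^{1/2}I\{s\leq t,\ \bar K_{-\mathcal I}(s)\geq\eta n\}/\bar K_{-\mathcal I}(s).
\]
It shows that the factor after the multiplication sign has mean one given the data of $\mathcal I$. By \eqref{eq:q}, Fubini's theorem and uniqueness of Fourier transforms,
\[
E\{q_{\mathcal I}(x+n^{1/2}\theta_{\mathcal I}-D_{\mathcal I})\mid\text{data of }\mathcal I\}=f_{v_{\mathcal I}}(x).
\]
Integrate over $x\leq-z(v_{\mathcal I},\alpha)$. By symmetry of $f_v$, the right-hand side integrates to $1-\alpha$.

Let $H^\dagger$ denote \eqref{eq:H} with $\theta$ replaced by $\theta_{\mathcal I}$ in the term indexed by $\mathcal I$. We have shown that $E(1-H^\dagger)=\alpha$. Also $|H^\dagger|\leq C$ for all data, and by Step 2, $\pr\{\Pi_n(\theta_0)\leq\alpha\mid\text{data}\}=1-H^\dagger$ on $\mathcal E$. Therefore
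\begin{equation}\label{eq:cov}
|\pr\{\Pi_n(\theta_0)\leq\alpha\}-\alpha|\leq C(\eta)\,\pr(\mathcal E^c).
\end{equation}

\emph{Step 4: the choice of $\eta_n$.} Let $\eta_n\to0$ so slowly that, for all large $n$, the thresholds above are met and $C(\eta_n)\leq n$. This choice does not involve $t$, $F_0$ or $R_0$. On $\mathcal E^c$, some set of $n-r_n$ subjects all have $Y_i<t$. A union bound in \eqref{eq:cov} gives \eqref{eq:fixederr}.

Integrating the first inequality of \eqref{eq:mono} in $\theta$ gives $|H(\theta,\alpha)-\int_{-\infty}^yf|\leq\eta_n$. At $\alpha=\Pi_n(\theta)$, this places $\int_{-\infty}^yf$ within $\eta_n$ of $V$. The density $f$ is a fixed density rescaled by $\eta_n$, and $\pr(\mathcal E)\to1$. Hence
\[
\sup_\theta\big|n^{1/2}\{\theta-\tilde\Lambda(t)\}-z\{\hat v,\Pi_n(\theta)\}\big|=O_p(\eta_n).
\]
Since $\hat v\to\gamma(t)>0$ in probability, the distribution function of $f_{\hat v}$ converges uniformly, in probability, to $\Phi\{\cdot/\gamma(t)^{1/2}\}$. This proves \eqref{eq:fixedeff}.
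\end{proof}

The last theorem rests on the fact that a power function is a polynomial in the censoring distribution. It can therefore be continued to signed censoring distributions, which empty the risk set and later refill it. Hazard placed in the gap cannot be seen.

\begin{proof}[Proof of Theorem~\ref{t:floor}]
We may assume that $\phi$ is symmetric in the observations. Let $P_{F,R}$ be the image of $F\times R$ under $(x,z)\mapsto(x\wedge z,I\{x\leq z\})$. It is bilinear in $(F,R)$ and is defined for signed measures too. Put
\[
\Psi(F,R)=\int(\phi-\alpha)\,dP_{F,R}^n,\qquad \omega=\sup_{\mathcal N}|\Psi| .
\]
Along any line in either argument, $\Psi$ is a polynomial of degree at most $n$. By the extremal property of Chebyshev polynomials, the maximum modulus of such a polynomial on an interval is at most $(4/\rho)^n$ times its maximum modulus on a subinterval of relative length $\rho$.

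\emph{Step 1: continuation.} Let $F$ have $\Lambda(t)=\theta$, and let $R$ be any censoring distribution. Write $R_\infty$ for the point mass at infinity. The pair $\{F,(1-u)R_\infty+uR\}$ lies in $\mathcal N$ for $0\leq u\leq1-\kappa e^\theta$. Hence $|\Psi(F,R)|\leq\{4/(1-\kappa e^\theta)\}^n\omega$. Extrapolating once more, for any censoring distributions $R_1,R_2$ and any $0\leq c\leq e^\theta$,
\begin{equation}\label{eq:signed}
|\Psi\{F,(1+c)R_1-cR_2\}|\leq\omega_1:=\{16(1+e^\theta)/(1-\kappa e^\theta)\}^n\omega .
\end{equation}

\emph{Step 2: hiding hazard.} Now let $(F,R)$ have $\Lambda(t)\leq\theta$. Suppose first that neither distribution charges $(0,t_0]$, for some $t_0\in(0,t)$. Let $\mu_1,G,\mu_2$ be continuous distributions supported on three disjoint subintervals of $(0,t_0)$, in this order. With $q=\exp\{\Lambda(t)-\theta\}\in[e^{-\theta},1]$, define
\[
F'=(1-q)G+qF,\qquad R'=\mu_1+q^{-1}(R-\mu_2).
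\]
The cumulative hazard of $F'$ at $t$ is $\theta$, and $R'$ has the form in \eqref{eq:signed} with $c=1/q$. Hence $|\Psi(F',R')|\leq\omega_1$.

Let a superscript $0$ or $1$ indicate that a law of times is given that value of $\delta$. Then
\[
P_{F',\mu_1}=\mu_1^0,\qquad P_{F',\mu_2}=(1-q)G^1+q\mu_2^0,\qquad P_{F',R}=(1-q)G^1+qP_{F,R}.
\]
So $P_{F',R'}=P_{F,R}+\mu_1^0-\mu_2^0$, and
\begin{equation}\label{eq:expand}
\Psi(F',R')-\Psi(F,R)=\sum_{j=1}^n\binom nj\int(\phi-\alpha)\,d\{(\mu_1^0-\mu_2^0)^j\times P_{F,R}^{n-j}\}.
\end{equation}

We choose $\mu_1$ and $\mu_2$ to make this difference arbitrarily small. Let $\chi_1,\chi_2,\ldots$ be the uniform laws on an increasing sequence of disjoint closed intervals in $(0,t_0)$, and put
\[
b_j(i_1,\ldots,i_j)=\int(\phi-\alpha)\,d(\chi_{i_1}^0\times\cdots\times\chi_{i_j}^0\times P_{F,R}^{n-j}).
\]
These functions are symmetric and take values in an interval of length one. Fix an integer $k$ and divide that interval into $k$ equal parts. Ramsey's theorem, applied successively for $j=1,\ldots,n$, gives an infinite set of indices on which every $b_j$ varies by at most $1/k$ over tuples with distinct entries.

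Take $2k$ of these indices. Let $\mu_1$ be the average of the $\chi_i$ over the lower $k$, let $\mu_2$ be the average over the upper $k$, and place $G$ between them. The $j$th integral in \eqref{eq:expand} is then a linear combination of values of $b_j$. Its coefficients sum to zero and have absolute sum $2^j$. Tuples with a repeated entry account for at most a fraction $j^2/k$ of that absolute sum. The integral is therefore at most $2^j(1+j^2)/k$ in modulus. Letting $k\to\infty$ gives $|\Psi(F,R)|\leq\omega_1$.

To remove the restriction on the supports, condition $F$ and $R$ on exceeding $t_0$. This does not increase $\Lambda(t)$, and the conditioned laws converge in total variation as $t_0\to0$. Thus $|\Psi(F,R)|\leq\omega_1$ whenever $\Lambda(t)\leq\theta$.

\emph{Step 3: all alternatives.} For an arbitrary continuous $F$, let $F_\infty$ be a continuous distribution supported beyond $t$. The mixture $(1-u)F_\infty+uF$ has cumulative hazard at most $\theta$ at time $t$ when $0\leq u\leq1-e^{-\theta}$. Extrapolating to $u=1$ gives $|\Psi(F,R)|\leq\{4/(1-e^{-\theta})\}^n\omega_1$, which is the stated bound.
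\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
The upper bound is \eqref{eq:fixederr}. For the lower bound, let $\Pi_n$ be any sequence satisfying \eqref{eq:fixedeff}. Take $\theta=\frac12\log(1/\kappa)$, $\alpha=1/2$ and $\phi=\pr\{\Pi_n(\theta)\leq1/2\mid\text{data}\}$. Under a fixed pair with $\pi(t)>0$ and $\Lambda(t)>\theta$, \eqref{eq:fixedeff} gives $E\phi\to1$. The left-hand side in Theorem~\ref{t:floor} is therefore eventually at least $1/4$, and the result follows.
\end{proof}

\section*{Algorithm for sampling from the thinned fiducial distribution}

\begin{enumerate}
\item Compute $k_1,\ldots,k_m$ from the pilot sample by \eqref{eq:schedule}.
\item Put all main subjects in the risk set, set $j=1$, and sort their observations by time.
\item While $j\leq m$ and the risk set has at least $k_j$ members, take the next observation. If it is a failure and its label is among the $k_j$ smallest in the risk set, record its time as $T_j$ and increase $j$ by one. In either case, remove the subject from the risk set.
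\item Set $J=j-1$. Draw independent $B_i\sim Beta(1,k_i)$ and return $\prod_{i\leq j}(1-B_i)$ for $j=1,\ldots,m$. The first $J$ values are the fiducial survival probabilities at $T_1,\ldots,T_J$.
\item Repeat the draw in step 4 to obtain further curves.
\end{enumerate}

\end{document}
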